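# One-Pass and Tree Representations for Min-Sum and Other Size-Dependent Clustering Problems with (1+ε)k Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-sum $k$-clustering and in balanced $k$-median, the cost of a point depends on the size of its cluster. We study all objectives that multiply the distance of each point to its center by a nondecreasing function of the cluster size, and then apply a monotone symmetric norm. For any fixed $\epsilon>0$, we show that every metric space has simple representations that preserve such objectives up to a constant factor, provided that we may use $(1+\epsilon)k$ clusters and compare with the optimum for $k$ clusters.

The first result is a randomized *one-pass* algorithm in the distance oracle model. For $n$ points with aspect ratio $\Delta$ it uses space $k\cdot(\log n\Delta)^{O(1/\epsilon)}$. With high probability, its summary preserves any fixed objective that has polynomially growing size weights and no capacities. This includes min-sum $k$-clustering. The summaries are also *composable*.

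The second result is a deterministic embedding into a *single ultrametric* that preserves all our objectives for all $k$ simultaneously. Here the size weights are arbitrary nondecreasing functions, and any uniform capacity is respected exactly.

Finally, we show that neither representation exists without the additional clusters.

## 1 Introduction

Many clustering objectives discourage large clusters. The *min-sum $k$-clustering* problem asks for a partition of a metric space into $k$ clusters that minimizes the sum of all distances inside clusters. Up to a factor of two, this is the *balanced $k$-median* problem, in which a point pays its distance to the center times the size of its cluster. Capacitated clustering forbids large clusters altogether. In all these problems a point may have to ignore its nearest center, and this makes the input hard to simplify. The damage done by moving a point depends on a cluster size that is not known in advance.

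Czumaj and Sohler [11] gave the first small space representation for min-sum $k$-clustering. Their streaming algorithm makes two passes, and they observed that the union of two coresets need not be a coreset. They also introduced *$\alpha$-preserving embeddings*, which decrease no distance and increase the optimum of a given problem by a factor of at most $\alpha$. They hoped that such embeddings into simple spaces, such as trees, would lose less than general embeddings do.

This suggests two questions. Is there a small summary for min-sum clustering that can be built in one pass and composed? Can a metric be replaced by a tree at a constant loss, without first solving the clustering problem? We answer both questions positively for a large family of objectives, at the price of $\epsilon k$ additional clusters.

### 1.1 Related work

The best published polynomial-time approximation factor for min-sum $k$-clustering is $O(\log n)$ [6]. Bartal, Charikar, and Raz [5] obtained a constant factor with $O(k)$ clusters. For small $k$, there is a sublinear-time $(4+\epsilon)$-approximation [11] and a recent sublinear-time approximation scheme [17].

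**Streaming algorithms and coresets.** One pass suffices for $k$-median [9]. For min-sum clustering, the algorithm of [11] achieves a constant factor in two passes. Dallal and Krauthgamer [12] achieve $1+\epsilon$ in three passes for doubling metrics. Their coresets cannot be merged either. Summaries that serve several size-independent objectives at once appear in [3].

**Tree embeddings.** Random trees preserve distances up to an expected factor of $O(\log n)$, which is optimal [4, 13]. Mendel and Naor [20] reduce a class of monotone clustering problems to ultrametrics at a loss of $O(\log^2 n)$.

**Norms and capacities.** Chakrabarty and Swamy [7] approximate uncapacitated clustering under any monotone symmetric norm within a constant. Li [19] gave a constant factor for uniform capacitated $k$-median with $(1+\epsilon)k$ centers. In low dimensions, Cheng, Mo, and Ding [10] use $\epsilon k$ additional centers to repair the bad cuts of a hierarchical decomposition.

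### 1.2 New contributions

In all upper bounds we use at most $(1+\epsilon)k$ clusters and compare with the optimum for $k$ clusters.

First, we give a one-pass algorithm that stores $k\cdot(\log n\Delta)^{O(1/\epsilon)}$ points and counters (Theorem 6). It knows $k$, $n$ and $\Delta$, but not the objective. For any fixed uncapacitated objective with polynomially growing size weights, its summary loses a factor polynomial in $1/\epsilon$ with high probability. For min-sum clustering the factor is $O(\epsilon^{-3})$. If the input is spread over many streams, the union of their summaries has the same guarantee.

Second, we compute an ultrametric that dominates the input metric and depends only on that metric and on $\epsilon$ (Theorem 11). It loses a factor of $O(\epsilon^{-5})$ for every $k$, every monotone symmetric norm, every nondecreasing size weight, and every uniform capacity. Capacities are not violated. For fixed $\ell_\sigma$-norms, this yields polynomial-time constant-factor algorithms both for polynomially growing weights and for uniform capacities (Theorem 13).

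Third, we show that additional clusters are needed (Section 6). Without them, one pass requires $\Omega(2^k)$ bits for min-sum clustering, and the loss of a single ultrametric is unbounded. We have not tried to optimize constants or powers of $1/\epsilon$.

**New concepts and techniques.** Both constructions use the same dichotomy. When the representation harms a point, either we find another point that already pays as much, or there are about $1/\epsilon$ centers nearby, which together pay for one new cluster. In the stream, we obtain this dichotomy from nested rings around random points. In the tree, we obtain it by ordering balls by their number of points and never cutting a small connected set of heavy balls.

### 1.3 Comparison with related techniques

**Sampling and recursive coresets.** The first stage of our streaming algorithm is a variant of the sampling in [21, 11], and the output has the star shape used in [11]. Coresets for centers with individual radii or weights have been built by recursion on the number of centers [2, 14]. Their size is exponential in $k$, and this is necessary [16]. Our streaming lower bound follows the idea of the latter result. The new point is that a recursion of depth $O(1/\epsilon)$ suffices, because all points that survive it fit into $\epsilon k$ clusters.

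**Dense balls and additional centers.** Scanning balls from heavy to light is familiar from [8]. Opening one additional center for a group of about $1/\epsilon$ centers is the principle behind Li's LP rounding [19]. There the groups come from a fractional solution of one problem. Our groups are fixed before $k$ and the objective are known.

## 2 Preliminaries

Let $(P,d)$ be a metric space with $n\ge 4$ points, scaled so that all nonzero distances lie in $(1,\Delta]$, where $\Delta\ge2$. Let $k\le n$ and $0<\epsilon\le1$. A metric $d'$ on $P$ *dominates* $d$ if $d'\ge d$.

A *clustering* is a partition of $P$ into nonempty clusters $C_i$ with centers $c_i\in P$. For $p\in C_i$ we write $d_p=d(p,c_i)$ and $n_p=|C_i|$. If there are at most $k$ clusters, then
$$\sum_{p\in P}1/n_p\le k. \tag{1}$$
Centers may coincide. Replacing each center by the nearest point of its cluster makes the centers distinct and at most doubles each $d_p$.

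**Definition 1 (Size-dependent objectives)** *An* objective *consists of a positive nondecreasing function $\psi$ on the positive integers, a monotone symmetric norm on $\mathbb R^P$, and a capacity $U\le\infty$. The cost of a clustering is*
$$\big\|(\psi(n_p)\,d_p)_{p\in P}\big\|$$
*if $n_p\le U$ for all $p$, and infinite otherwise. We write $\mathrm{Opt}_k(d)$ for the least cost with at most $k$ clusters. The objective has* degree $\delta$ *if $U=\infty$ and $\psi(\lambda m)\le\lambda^\delta\psi(m)$ for all positive integers $\lambda,m$.*

With $\psi\equiv1$ we obtain $k$-median, $k$-center, and the square root of $k$-means, with or without capacities. Balanced $k$-median has $\psi(m)=m$, the $\ell_1$-norm, and degree 1.

The sum of the distances over the unordered pairs of a cluster is at most its balanced median cost for any center. It is at least half of that cost for the best center. Hence all our bounds for balanced $k$-median transfer to min-sum $k$-clustering with a factor of 2.

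We call a map *$\beta$-to-one* if every value has at most $\beta$ preimages.

**Lemma 2** *Let $x,y\in\mathbb R_{\ge0}^P$, let $\beta$ be an integer, and let $h:P\to P$ be $\beta$-to-one. If $y_p\le\alpha x_{h(p)}$ for all $p$, then $\|y\|\le\alpha\beta\|x\|$ for every monotone symmetric norm.*

**Proof:** Split $P$ into $\beta$ sets on which $h$ is injective. The restriction of $y$ to each set has norm at most $\alpha\|x\|$. □

## 3 A composable one-pass summary

The points arrive in an arbitrary order that is fixed in advance. The algorithm knows $k,\epsilon,n,\Delta$, and it can evaluate the distance between any two points in its memory. We allow $P$ to be partitioned into several streams, each processed by an independent copy of the algorithm.

### 3.1 The algorithm NestedRings

Let $\langle x\rangle$ denote $x$ rounded up to a power of two, with $\langle0\rangle=0$. Put
$$L=\lceil\log_2\Delta\rceil,\quad z=\lceil2\log_2(n^4(L+1))\rceil,\quad s=4kz,\quad t=1+\lceil2/\epsilon\rceil .$$

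The algorithm stores sets $A_0,\dots,A_L$, which are initially empty; we set $d(p,\emptyset)=\infty$. It also maintains a forest of *buckets* of depths $1,\dots,t$, which are created when first needed.

A bucket numbers the points it receives $1,2,3,\dots$. Its *epoch* $e\ge0$ consists of the points numbered $2^e,\dots,2^{e+1}-1$. At the start of an epoch, the bucket draws $z$ of these numbers independently and uniformly. The points that receive the drawn numbers are stored as the *pivots* of the epoch.

```
NestedRings(p)                      [run on every arriving point p]
    for j = 0 to L do
        if d(p, A_j) > 2^j then     [p is a j-candidate, say the i-th]
            store p in A_j with probability min{1, s/i}
    b ← a point of A_0 ∪ ... ∪ A_L nearest to p;   r(p) ← ⟨d(p,b)⟩
    if r(p) > 0 then Pass(p, the depth-1 bucket named (b, r(p)))
    π(p) ← a stored point nearest to p;   w(p) ← ⟨d(p,π(p))⟩
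    increase the counter of the pair (π(p), w(p))

Pass(p, F)
    give p the next number in F, and let e be its epoch
    if this number was drawn then store p as a pivot of epoch e
    if e ≥ 1 and F has depth less than t then
        for each pivot a of epoch e−1 of F do
            Pass(p, the child of F named (a, ⟨d(p,a)⟩))
```

The *summary* consists of the stored points and the counters of all streams. Up to renaming points, it determines the metric
$$d'(p,q)=w(p)+d(\pi(p),\pi(q))+w(q)\qquad(p\ne q),$$
which dominates $d$. A stored point $p$ has $\pi(p)=p$ and $w(p)=0$.

For $c\in P$, let $\bar c$ be a nearest stored point at the end of all streams. Since $d(c,\bar c)\le d(c,p)+w(p)$, we have
$$d'(p,\bar c)\le3w(p)+2d(p,c)\qquad\text{for all }p\in P. \tag{2}$$

The size of $A_j$ is bounded by a sum of independent indicator variables with mean at most $s(1+\ln n)$. By a Chernoff bound, it exceeds $6s(1+\ln n)$ with probability at most $2^{-s}$. A bucket has at most $z(1+\log_2n)$ pivots and at most $L$ children per pivot. Hence, with probability at least $1-1/n$, every stream uses $k(\log n\Delta)^{O(t)}$ space. The time per point has the same bound.

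### 3.2 Two properties of the random choices

Fix an objective of degree $\delta$ and an optimal clustering of $(P,d)$ with at most $k$ clusters. Put $x_p=\psi(n_p)d_p$.

**Lemma 3** *With probability at least $1-1/n$, there is a 2-to-one map $h_0:P\to P$ with $r(p)\le4d_{h_0(p)}$ for all $p$.*

**Proof:** Fix a stream, an index $j$, a cluster, and an integer $m$ with $s<m\le n$. Call a point $p$ of the cluster *near* if $d_p\le2^{j-1}$. Once a near point enters $A_j$, no later near point is a $j$-candidate.

Suppose that more than $m/(2k)$ of the first $m$ candidates are near. As $m>4k$, the first $\lceil m/(4k)\rceil$ near candidates were then all rejected. Each had conditional probability at least $s/m$ of being accepted, so this event has probability at most $e^{-s/(4k)}=e^{-z}$. There are at most $n^3(L+1)$ such events. With probability at least $1-1/n$, none occurs.

A point with $r(p)>2^j$ is a rejected $j$-candidate. If a stream has such a point, it has more than $s$ candidates for this $j$. At least half of these candidates $q$ then satisfy $d_q>2^{j-1}$. Summing over the streams gives
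$$|\{p:r(p)>2^j\}|\le2\,|\{q:d_q>2^{j-1}\}|\qquad(0\le j\le L).$$
Map the point with the $i$-th largest $r(p)$ to the point with the $\lceil i/2\rceil$-th largest $d_q$. If $r(p)=2^{j+1}$, the inequality shows that $d_{h_0(p)}>2^{j-1}$. □

A point $a$ of a complete epoch $E$ is *good* if at least $|E|/3$ points $q\in E$ have $x_q\ge x_a$, and at least $|E|/3$ points $q\in E$ have $n_q\le n_a$. The first good pivot of an epoch, if there is one, is *designated*.

All buckets of depth 1 are *principal*. A child of a principal bucket is principal if the pivot in its name is designated. Thus every point enters at most one principal bucket of each depth. These notions are used only in the analysis.

**Lemma 4** *With probability at least $1-1/n$, every complete epoch of every principal bucket has a designated pivot.*

**Proof:** Each of the two conditions fails for fewer than a third of the points of an epoch. So a uniformly drawn point is good with probability at least $1/3$.

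The points that a bucket receives, and whether it is principal, depend only on the coins for the sets $A_j$ and on the draws of its ancestors. Expose the draws in order of depth. Then each complete epoch has no good pivot with probability at most $(2/3)^z\le n^{-4}$.

The principal buckets of one depth have at most $n$ epochs in total. A child receives fewer points than its parent, so at most $n$ depths occur. A union bound finishes the proof. □

### 3.3 Reclustering the summary

Assume that the conclusions of Lemmas 3 and 4 hold, and let $p$ be a point that is not stored. The first point of a bucket is always a pivot, so $p$ is never in epoch 0. Hence $p$ enters a principal bucket at each depth $i=1,\dots,t$.

In the bucket of depth $i$, let $a_i$ be the designated pivot of the epoch preceding that of $p$, and put $v_i=\langle d(p,a_i)\rangle>0$. Then
$$w(p)\le v_i\le2r(p),\qquad\text{and}\qquad d(a_i,a_{i'})>v_i/2,\quad v_{i'}\le2v_i\quad\text{for }i<i'. \tag{3}$$
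Indeed, $a_i$ was stored before $p$ arrived, and it shares the depth-1 bucket with $p$. Moreover, both $a_{i'}$ and $p$ entered the child named $(a_i,v_i)$.

We call $p$ *deep* if $d_{a_i}<v_i/12$ for all $i$. The next lemma shows that few new clusters can hold all deep points.

**Lemma 5** *The deep points can be partitioned into at most $k/(t-1)$ sets. Each set has a center $c\in P$ and a radius $R$ such that all its points $p$ satisfy*
$$d(p,c)\le28R,\qquad w(p)\le12R,\qquad R\le5r(p).$$

**Proof:** List the distinct optimal centers in farthest-first order [15]. Let $\rho(y)$ be the distance from a center $y$ to the earlier centers, with $\rho=\infty$ for the first one. For every $v>0$, each center is within distance $v$ of a center $y$ with $\rho(y)>v$.

Let $p$ be deep. Applying this fact to the center of $a_i$ with $v=v_i/12$, we find a center $y_i$ with
$$d(a_i,y_i)<v_i/6\qquad\text{and}\qquad\rho(y_i)>v_i/12 .$$
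These centers are distinct. If $y_i=y_{i'}$ with $i<i'$, then $d(a_i,a_{i'})<(v_i+v_{i'})/6\le v_i/2$, contradicting (3). Furthermore,
$$d(p,y_i)\le7v_i/6\le14\rho(y_i)\qquad\text{and}\qquad w(p)\le12\rho(y_i).$$

By (3), any two of the $y_i$ are within distance $14r(p)/3$. So all of them, except the earliest in farthest-first order, have $\rho(y_i)\le5r(p)$. Let $Y(p)$ be the set of these $t-1$ centers, and let $R(p)=\max_{y\in Y(p)}\rho(y)\le5r(p)$.

Scan the deep points by nondecreasing $R(p)$. Make $p$ a *leader* if $Y(p)$ is disjoint from the sets $Y(c)$ of all earlier leaders $c$. There are at most $k/(t-1)$ leaders. Each leader $c$ starts a set with center $c$ and radius $R(c)$, and satisfies the three inequalities.

Any other deep point $p$ shares some $y\in Y(p)$ with an earlier leader $c$, and joins its set. Then $d(p,c)\le28\rho(y)\le28R(c)$ and $w(p)\le12R(c)$. Finally, $R(c)\le R(p)\le5r(p)$. □

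We can now prove the main result of this section.

**Theorem 6** *Fix an objective of degree $\delta$, and let $P$ be partitioned into any number of streams. With probability at least $1-3/n$, NestedRings uses space $k(\log n\Delta)^{O(1/\epsilon)}$ on each stream, and the metric $d'\ge d$ of the summary satisfies*
$$\mathrm{Opt}_{(1+\epsilon)k}(d')\le O(1/\epsilon)^{2\delta+1}\cdot\mathrm{Opt}_k(d).$$

**Proof:** We form *groups*, each with a center $c$ and a positive integer *label* $m$. We also define a map $h$ such that every point $p$ of the group satisfies
$$\psi(m)\,\big(3w(p)+2d(p,c)\big)\le1840\,x_{h(p)}. \tag{4}$$
The *weight* of a point is the reciprocal of the label of its group. Each optimal cluster $C_i$ gives a group with center $c_i$ and label $|C_i|$. There are three kinds of points.

*Stored points.* Such a point joins the group of its own cluster, with $h(p)=p$. By (1), these points have total weight at most $k$.

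*Points that are neither stored nor deep.* Choose $i$ with $d_{a_i}\ge v_i/12$, and put $p$ into the group of the cluster of $a_i$. Then $w(p)\le12d_{a_i}$ and $d(p,c)\le13d_{a_i}$. So the left side of (4) is at most $62x_{a_i}$.

The designated pivot $a$ of an epoch $E$ is used in this way by at most $2|E|$ points, namely those of the next epoch. Since $a$ is good, we can let $h$ map these points 6-to-one to points $q\in E$ with $x_q\ge x_a$. Again since $a$ is good, their weight is at most $2|E|/n_a\le6\sum_{q\in E}1/n_q$. Over all depths, this part of $h$ is $6t$-to-one, and the total weight is at most $6tk$.

*Deep points.* Each set $G$ from Lemma 5 becomes a new group. Its label $m$ is a median of the numbers $n_{h_0(p)}$, $p\in G$. Map $G$ 2-to-one to those $p'\in G$ with $n_{h_0(p')}\ge m$, and set $h(p)=h_0(p')$ when $p$ is mapped to $p'$. Then
$$3w(p)+2d(p,c)\le92R\le460\,r(p')\le1840\,d_{h(p)},$$
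which gives (4). This part of $h$ is 4-to-one. Since $|G|/m\le2\sum_{p\in G}1/n_{h_0(p)}$, the total weight of the deep points is at most $4k$.

Put $\beta=6t+5$. The map $h$ is $\beta$-to-one, and the total weight is at most $\beta k$. Cut each group into as few clusters of size at most $t\beta m$ as possible, all with center $\bar c$. The number of clusters is at most
$$k+\frac{k}{t-1}+\frac{\beta k}{t\beta}\le(1+\epsilon)k .$$
We have $\psi(t\beta m)\le(t\beta)^\delta\psi(m)$. By (2), (4), and Lemma 2, the cost in $d'$ is at most $1840\,\beta(t\beta)^\delta\|x\|$. □

## 4 One ultrametric for all size-dependent objectives

An *ultrametric* is a metric $u$ with $u(p,q)\le\max\{u(p,x),u(x,q)\}$ for all $p,q,x$. It is the leaf metric of an edge-weighted tree. In this section we put
$$\eta=1/\lceil8/\epsilon\rceil,\qquad D=10/\eta,\qquad\gamma=250D,\qquad r_j=\gamma^j .$$

### 4.1 Partitioning an ordered graph

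**Lemma 7** *The vertices of a graph with a linear vertex order can be partitioned into* parts, *and some parts can be given a* seed, *so that the following holds.*

(a) *The seeds are pairwise disjoint sets of at least $D$ vertices each. A seed need not lie inside its part.*

(b) *Each part, together with its seed, lies within $2D$ hops of some vertex, called its* root.

(c) *If an edge joins two different parts and $b$ is its later endpoint, then both parts have seeds, and these seeds contain no vertex later than $b$.*

**Proof:** Insert the vertices in order. When $b$ arrives, let $K$ be its component in the subgraph induced by the inserted vertices that belong to no seed.

- If $|K|\ge D$, declare $K$ a seed and assign all unassigned vertices of $K$ to it.
- If $|K|<D$ and $K$ is adjacent to a seed, assign all unassigned vertices of $K$ to one such seed.
- Otherwise do nothing.

At the end, the vertices assigned to one seed form a part with that seed. Each component of unassigned vertices forms a part without a seed. Property (a) is clear.

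After every step, each component of the inserted graph is of one of two kinds. Either it contains a seed and all its vertices are assigned, or it contains no seed, has fewer than $D$ vertices, and none of them is assigned. This follows by induction, because $K$ contains every seedless component adjacent to $b$. For the same reason, the vertices of a seedless component end up in the same part.

Hence, if an edge with later endpoint $b$ joins different parts, both endpoints are assigned once $b$ has been processed. This proves (c).

Between steps, every component outside the seeds has fewer than $D$ vertices. So a seed lies within $D$ hops of its last vertex, and an assigned vertex lies within $D$ hops of its seed. This proves (b). □

### 4.2 The construction

We build nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $P$. The members of $\mathcal P_j$ are the *cells of level $j$*, and they will have diameter at most $r_{j+1}/2$. Cells of different levels are regarded as different. The partition $\mathcal P_0$ consists of singletons.

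Let $j\ge1$ and $r=r_j$. Choose a representative in each cell of $\mathcal P_{j-1}$. Let $\hat d(p,q)$ be the distance between the representatives of $p$ and $q$. This pseudometric satisfies $|\hat d-d|\le r$. Put $B(x)=\{p:\hat d(x,p)\le3r\}$. We obtain $\mathcal P_j$ as follows.

1. Scan the points by nonincreasing $|B(x)|$. Make $x$ an *anchor* if its $\hat d$-distance to every earlier anchor exceeds $12r$.
2. The *home* of a point is the earliest anchor within $\hat d$-distance $15r$ of it.
3. Join two anchors by an edge if their $\hat d$-distance is at most $30r$. Apply Lemma 7 with the scan order.
4. For each part, the points with a home in that part form a cell, if there are any.

The home of a point depends only on its representative, so the partitions are nested.

The *zone* of a cell is the set of points within $\hat d$-distance $(60D+18)r$ of its root. It contains all points within $\hat d$-distance $3r$ of the cell, and all points within $\hat d$-distance $6r$ of its seed. Its diameter in $d$ is at most
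$$(120D+37)r\le r_{j+1}/2. \tag{5}$$
In particular, the cells have the required diameter.

Once $r_j\ge\Delta$, we have $\mathcal P_j=\{P\}$. For $p\ne q$, define $u(p,q)=r_{j+1}$, where $j$ is the lowest level at which $p$ and $q$ share a cell. Then $u$ is an ultrametric that dominates $d$. Each level takes $O(n^2)$ time, if we maintain component labels in Lemma 7.

### 4.3 Paying for split balls

Fix any clustering of $(P,d)$ with $k$ clusters, and let $C$ be its set of centers. For $c\in C$, let $\mathrm{Ball}_j(c)=\{p:d(p,c)\le r_j\}$. This ball is *split* if it meets more than one cell of level $j$. No ball of level 0 is split.

**Lemma 8** *There is a family of at most $2\eta k$ cells, called* hubs, *with the following property. Consider all pairs $(p,j)$ such that $p$ lies in a split ball of level $j$, and the level-$j$ cell of $p$ is not a hub. There is an injective map $g$ from these pairs to $P$ such that $q=g(p,j)$ satisfies*
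$$d_q>r_j\qquad\text{and}\qquad n_q\ge2\,|\mathrm{Ball}_j(c)|$$
*for every split ball $\mathrm{Ball}_j(c)$ that contains $p$.*

**Proof:** Choose sets $C=N_0\supseteq N_1\supseteq\cdots$ such that $N_j$ is a maximal subset of $C$ with pairwise distances greater than $r_j$. Such sets can be built from the top level down.

Call $x\in N_j$ *crowded* at level $j$ if another point of $N_j$ is within distance $r_{j+1}/2$. Let $b_j$ be the number of such points. A crowded point that belongs to $N_{j+1}$ has such a neighbor outside $N_{j+1}$, and no two points of $N_{j+1}$ share a neighbor. Hence $b_j\le2|N_j\setminus N_{j+1}|$, and
$$\sum_jb_j\le2k. \tag{6}$$

Fix $j\ge1$ and use the notation of Section 4.2. We say that $x\in N_j$ *visits* a cell $Q\in\mathcal P_j$ if $B(x)$ meets both $Q$ and some other cell. Let $X(Q)$ be the union of the sets $B(x)\cap Q$ over the visitors $x$ of $Q$.

Every $\mathrm{Ball}_j(c)$ is contained in $B(x)$ for some $x\in N_j$. If the ball is split, this $x$ visits every cell that the ball meets.

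**Claim 9** *If $x$ visits $Q$, then the part of $Q$ has a seed, and every anchor $a$ of that seed satisfies $|B(a)|\ge|B(x)|$.*

**Proof:** Let $b$ be the earliest anchor with $\hat d(x,b)\le12r$. It is scanned no later than $x$, so $|B(b)|\ge|B(x)|$.

Every point of $B(x)$ is within $\hat d$-distance $15r$ of $b$. Its home is therefore $b$ or an earlier neighbor of $b$. These homes lie in at least two parts, one of which is the part of $Q$. Whether or not $b$ belongs to that part, some edge with later endpoint $b$ has exactly one endpoint in it. The claim follows from Lemma 7(c). □

For a visited cell $Q$, let $\mu(Q)$ be the minimum of $|B(a)|$ over its seed. Call an anchor *occupied* if some $x\in N_j$ is within $\hat d$-distance $6r$ of it. Each $x$ occupies at most one anchor. We declare visited cells to be hubs in three cases.

*Type 1: at least $D/2$ anchors of the seed are occupied.* The occupying points lie in the zone of $Q$, so they are crowded by (5). Since seeds are disjoint, level $j$ has at most $2b_j/D$ such cells.

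*Type 2: $|X(Q)|>(D/4)\mu(Q)$.* By Claim 9, $Q$ has at least two visitors. By (5), all of them are crowded. Claim 9 also gives
$$\sum_{x\text{ visits }Q}\frac{|B(x)\cap Q|}{|B(x)|}>\frac D4 .$$
The terms of a fixed $x$ sum to at most 1 over all cells. So level $j$ has at most $4b_j/D$ such cells.

For any other visited cell $Q$, define its *reserve* as the union of the sets $B(a)$ over the unoccupied anchors $a$ of its seed. The sets $B(a)$ of different anchors are disjoint, so the reserve has more than $(D/2)\mu(Q)$ points.

A point $q$ of the reserve lies in no $B(x)$ with $x\in N_j$, and it shares the zone of $Q$ with a visitor. Therefore
$$r_j<d(q,C)\le r_{j+1}.$$
It follows that all reserves, over all levels, are pairwise disjoint.

*Type 3: at least $(D/4)\mu(Q)$ points $q$ of the reserve have $n_q<2\mu(Q)$.* These points contribute more than $D/8$ to the sum in (1). So there are at most $8k/D$ such cells over all levels.

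By (6), the number of hubs is at most $(4+8+8)k/D=2\eta k$.

If a visited cell $Q$ is not a hub, its reserve has more than $(D/4)\mu(Q)\ge|X(Q)|$ points with $n_q\ge2\mu(Q)$. Let $g$ map the pairs $(p,j)$ with $p\in X(Q)$ injectively to these points. Then $d_q\ge d(q,C)>r_j$, and Claim 9 gives the bound on $n_q$. □

### 4.4 Restoring the cluster sizes

We now send some points to hubs. A hub may receive so many points that it needs many clusters. We pay for these by closing centers that have lost most of their points.

Put $\theta=\eta^2$, and let $\mathrm{lev}(p)$ be the least $j\ge0$ with $d_p\le r_j$. For a cluster $C_i$, let $j_i$ be the least $j\ge0$ such that fewer than $\theta|C_i|$ of its points have $\mathrm{lev}(p)>j$. The *kernel* of $C_i$ consists of its points with $\mathrm{lev}(p)\le j_i$. Let $J_i$ be the least $j\ge j_i$ for which $\mathrm{Ball}_j(c_i)$ is not split.

For $p\in C_i$, let $\ell(p)$ be the least $j\ge\max\{j_i,\mathrm{lev}(p)\}$ such that $\mathrm{Ball}_j(c_i)$ is not split or the level-$j$ cell of $p$ is a hub. If that ball is not split, then $p$ *stays*. Otherwise $p$ *moves* to the hub.

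We make one correction. If at least $\theta|C_i|$ kernel points of $C_i$ stay, then we let all its kernel points stay, with $\ell(p)=J_i$. After this correction the following holds.

- A staying point $p\in C_i$ has $\ell(p)\ge J_i$. It shares its cell of level $\ell(p)$ with $c_i$ and with the whole kernel.
- A moving kernel point has $\ell(p)<J_i$.
- If some kernel point of $C_i$ moves, then fewer than $2\theta|C_i|$ points of $C_i$ stay.

**Lemma 10** *There is a $(3/\theta)$-to-one map $f:P\to P$ with $\mathrm{lev}(f(p))\ge\ell(p)$ and $n_{f(p)}\ge n_p$ for all $p$.*

**Proof:** First consider a point $p\in C_i$ that the correction did not change. There are three cases.

1. If $\ell(p)=\mathrm{lev}(p)$, put $f(p)=p$.
2. Suppose that $\ell(p)=j_i>\mathrm{lev}(p)$. By the minimality of $j_i$, at least $\theta|C_i|$ points $q\in C_i$ have $\mathrm{lev}(q)\ge j_i$. Distribute the points of this case evenly among them, at most $1/\theta$ to each.
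3. Otherwise, let $j=\ell(p)-1$. The ball $\mathrm{Ball}_j(c_i)$ is split and contains $p$, and the level-$j$ cell of $p$ is not a hub. The ball contains the kernel, and hence at least $|C_i|/2$ points. By Lemma 8, we can take $f(p)=g(p,j)$.

If the correction changed a point of $C_i$, then $J_i>j_i$. So the kernel points that stayed from the start fall under case 3, and there are at least $\theta|C_i|$ of them. Let the changed points share their images evenly. Each value of $g$ is then used at most $1/\theta$ times.

In total, every point has at most $1+2/\theta$ preimages. □

**The new clustering.** Let $Q$ be a hub to which $M_Q>0$ points move. Let $m_Q$ be the $\lceil\eta M_Q\rceil$-th largest of their values $n_p$. We form clusters of three kinds.

- The points that move to $Q$ are cut into $\lceil M_Q/m_Q\rceil$ clusters of size at most $m_Q$, with centers in $Q$.
- A cluster $C_i$ is *dissolved* if one of its kernel points moves to a hub $Q$ with $\eta m_Q\le|C_i|\le m_Q$. Its staying points are then *sent* to one such hub. All points sent to $Q$ are cut into as few clusters of size at most $\lceil\eta m_Q\rceil$ as possible, with centers in $Q$.
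- If $C_i$ is not dissolved, its staying points, if any, form one cluster with center $c_i$.

**Theorem 11** *For every metric space $(P,d)$ and $0<\epsilon\le1$, one can compute deterministically in time $O(n^2\log\Delta)$ an ultrametric $u\ge d$ with the following property. For every $k$ and every clustering of $(P,d)$ with $k$ clusters, there are a clustering of $(P,u)$ with at most $(1+\epsilon)k$ clusters and an $O(\epsilon^{-3})$-to-one map $h:P\to P$ such that, for every point $p$,*

- *the $u$-distance from $p$ to its new center is at most $O(\epsilon^{-2})\cdot d_{h(p)}$, and*
- *the new cluster of $p$ has at most $n_{h(p)}$ points.*

*Consequently, for every $k$ and every objective of Definition 1,*
$$\mathrm{Opt}_{(1+\epsilon)k}(u)\le O(\epsilon^{-5})\cdot\mathrm{Opt}_k(d).$$

**Proof:** We verify these properties for the clustering just described.

*The map and the sizes.* For a staying point $p\in C_i$, put $h(p)=f(p)$. Its new cluster has at most $|C_i|\le n_{h(p)}$ points. For a dissolved cluster, this holds because $\lceil\eta m_Q\rceil\le|C_i|$.

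Map the points that move to $Q$ in a $(1/\eta)$-to-one way to those points $p'$ among them with $n_{p'}\ge m_Q$. Put $h(p)=f(p')$ when $p$ is mapped to $p'$. Then $n_{h(p)}\ge m_Q$. Also $\ell(p')=\ell(p)$, since both equal the level of $Q$.

Thus $h$ is $(3/\eta^3)$-to-one, the size bound holds, and $\mathrm{lev}(h(p))\ge\ell(p)$ for all $p$.

*The distances.* Every point $p$ shares its cell of level $\ell(p)$ with its new center. This needs an argument only if $p\in C_i$ is sent to a hub $Q$. In that case $Q$ contains a kernel point of $C_i$ and has level below $J_i\le\ell(p)$. So $Q$ lies inside the cell of $p$.

If $\ell(p)=0$, the distance is zero. Otherwise it is at most $r_{\ell(p)+1}=\gamma^2r_{\ell(p)-1}<\gamma^2d_{h(p)}$.

*The number of clusters.* Rounding up costs at most two clusters per hub, which is at most $4\eta k$ in total. We charge the rest to the original clusters.

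Put $\omega(p)=1/m_Q$ if $p$ moves to $Q$ and $n_p\le m_Q$, and put $\omega(p)=0$ otherwise. Then $\omega(p)\le1/n_p$. More than $(1-\eta)M_Q$ of the points that move to $Q$ have $n_p\le m_Q$. Hence
$$\frac{M_Q}{m_Q}\le\frac1{1-\eta}\sum_{p\text{ moves to }Q}\omega(p).$$
We charge $\omega(p)/(1-\eta)$ for each moving point, $1/(\eta m_Q)$ for each point sent to $Q$, and 1 for each cluster that is not dissolved.

Suppose that $C_i$ is not dissolved. A kernel point that moves to $Q$ has $|C_i|>m_Q$ or $|C_i|<\eta m_Q$, and in both cases $\omega(p)\le\eta/|C_i|$. Fewer than $\theta|C_i|$ points lie outside the kernel. So the charge of $C_i$ is at most
$$1+\frac{\eta+\theta}{1-\eta}\le1+4\eta .$$

Suppose that $C_i$ is dissolved. Fewer than $2\theta|C_i|$ of its points are sent to a hub $Q$, and $|C_i|\le m_Q$. So its charge is at most
$$\frac1{1-\eta}+\frac{2\theta|C_i|}{\eta m_Q}\le\frac1{1-\eta}+2\eta\le1+4\eta .$$

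Altogether there are at most $(1+8\eta)k\le(1+\epsilon)k$ clusters.

The last statement follows from Lemma 2, because $\psi$ is nondecreasing and no new cluster is larger than the largest old one. □

## 5 Constant-factor approximations with (1+ε)k clusters

Both representations dominate $d$, so a clustering costs no more in $d$ than in the representation. It remains to solve the problem on an ultrametric. In this section $\epsilon$, $\delta$ and the integer $\sigma\ge1$ are constants, and $\psi$ is computable in polynomial time.

**Lemma 12** *Consider an ultrametric $u$ and an objective of degree $\delta$ with the $\ell_\sigma$-norm. In polynomial time one can find a clustering with at most $(1+\epsilon)k$ clusters and cost $O(\mathrm{Opt}_k(u))$.*

**Proof:** Since $u^\sigma$ is an ultrametric and $\psi^\sigma$ has degree $\sigma\delta$, we may assume $\sigma=1$. We may also assume $k<n$. Then $\mathrm{Opt}$ lies between $\psi(1)\min_{p\ne q}u(p,q)$ and $n^{\delta+1}\psi(1)\max u$. By trying powers of two, we may assume that we know $\lambda\in[\mathrm{Opt}/k,\,2\,\mathrm{Opt}/k]$. At the end we return the cheapest outcome with at most $(1+\epsilon)k$ clusters.

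A *labelled center* is a pair $(c,m)$, where $c\in P$ and $m<2n$ is a power of two. It offers a point $p$ the price $\psi(m)u(p,c)+\lambda/m$. We seek at most $k$ labelled centers that minimize the sum $V$ of the best prices. Rounding up the optimal cluster sizes shows that $V\le(2^\delta+2)\,\mathrm{Opt}$.

We minimize $V$ by dynamic programming on a binary tree that represents $u$. The state of a node consists of the number of labelled centers below it, the set of their labels, and the best price offered from outside. This price is the same for all leaves below the node. The outside price of a child is determined by that of its parent and by the label set of its sibling. There are $O(n)$ label sets and $O(n\log n)$ possible prices, so the running time is polynomial.

Put $\tau=\lceil(2^\delta+2)/\epsilon\rceil$. Cut the points served by $(c,m)$ into as few clusters of size at most $\tau m$ as possible. This gives at most $k+V/(\lambda\tau)\le(1+\epsilon)k$ clusters, of total cost at most $\tau^\delta V$. □

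Now let $\psi\equiv1$ and $U<\infty$. On the tree of $u^\sigma$, the $\sigma$-th power of the best assignment cost is the sum over the edges of length times absolute net flow. We can minimize it exactly by dynamic programming, as in [1]. The state of a node is the number of centers below it and the net number of points that leave it. Applying Theorem 11 and rescaling $\epsilon$, we obtain the following.

**Theorem 13** *In every metric space, one can find deterministically in polynomial time a clustering with at most $(1+\epsilon)k$ clusters and cost $O(\mathrm{Opt}_k)$ for the $\ell_\sigma$-norm in each of two cases: the objective has degree $\delta$, or $\psi\equiv1$ and $U$ is arbitrary. The constant depends only on $\epsilon$, $\delta$ and $\sigma$.*

**Corollary 14** *There is a one-pass algorithm with space $k(\log n\Delta)^{O(1/\epsilon)}$ whose summary determines, with probability at least $1-3/n$, a clustering with at most $(1+\epsilon)k$ clusters whose min-sum cost is $O(\epsilon^{-3})$ times the optimum for $k$ clusters. An implicit representation of this clustering can be found in space polynomial in the size of the summary. With a larger constant factor, it can instead be found in time and space polynomial in $n$ and $\log\Delta$.*

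**Proof:** Apply Theorem 6 to balanced $k$-median. Points with the same pair $(\pi(p),w(p))$ are interchangeable in $d'$. So it suffices to say how many points of each such class go to each cluster. Exhaustive search over these numbers takes space polynomial in the size of the summary. Alternatively, apply Theorem 13 to $(P,d')$ and rescale $\epsilon$. □

If we record the arrival times of the stored points, a further pass can recompute $(\pi(p),w(p))$ and output the cluster of every point.

## 6 Additional clusters are necessary

For $k<1/\epsilon$, our bounds allow no additional cluster. Lower bounds for exactly $k$ clusters therefore also restrict the dependence on $\epsilon$.

**Theorem 15** *Let $k,\alpha\ge1$ be integers. Any one-pass algorithm that, with probability $2/3$, outputs a value between the optimal min-sum $k$-clustering cost and $\alpha$ times that cost needs $\Omega(2^k)$ bits. This holds even when $\log(n\Delta)=O(k^2+k\log\alpha)$.*

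**Proof:** Put $B=4\alpha2^k$ and $H=B^{2k+1}$. Every point carries a string in $\{0,1\}^k$. Two points with the same string are at distance 2. Otherwise their distance is $HB^\ell$, where $\ell$ is the largest position in which their strings differ.

Alice holds a set $T\subseteq\{0,1\}^k$ and streams one point for each of its strings. Bob holds a string $x$. For $\ell=1,\dots,k$, he streams a set $G_\ell$ of $B^{2k-\ell}$ points that carry $x$ with bit $\ell$ flipped.

Suppose that $x\notin T$. Add each point of Alice to $G_\ell$, where $\ell$ is the largest position in which its string differs from $x$. This cluster has diameter at most $HB^{\ell-1}$. Counting mixed pairs, pairs of Alice, and pairs of Bob, the total cost is at most
$$2^kHB^{2k-1}+4^kHB^{k-1}+B^{4k}\le3\cdot2^kHB^{2k-1}<HB^{2k}/\alpha .$$

Suppose that $x\in T$, and let $G_0$ consist of Alice's point for $x$. For any two of the sets $G_0,\dots,G_k$, the distances between them sum to at least $HB^{2k}$. If we choose a random point from each set, two of the chosen points always share a cluster. So the fractions of point pairs that share a cluster, summed over all pairs of sets, add up to at least 1. Hence every clustering costs at least $HB^{2k}$.

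The memory state after Alice's points thus lets Bob decide whether $x\in T$. This is the indexing problem on $2^k$ bits, whose randomized one-way communication complexity is $\Omega(2^k)$ [18]. □

In particular, the space in Theorem 6 cannot be made polynomial in $k$, $\log n\Delta$ and $1/\epsilon$.

**Theorem 16** *For every integer $m\ge4$ there is a metric $d$ such that every ultrametric $u\ge d$ satisfies $\mathrm{Opt}_k(u)>\frac{m-1}7\mathrm{Opt}_k(d)$ for the $k$-median objective and some $k<m$.*

**Proof:** Take sets $G_1,\dots,G_m$ with $|G_i|=m^{m-i}$. Before scaling, let the distance be $|i-i'|$ between $G_i$ and $G_{i'}$, and $1/n$ inside a set. One center in each of $G_1,\dots,G_k$ gives $\mathrm{Opt}_k(d)\le3|G_{k+1}|$. If the statement fails, then for all $k<m$,
$$\mathrm{Opt}_k(u)<(m-1)|G_{k+1}|/2<|G_k|/2 .$$

The relation $u(p,q)<m-1$ is an equivalence. Let $E$ be the class of an optimal center for $k=1$. It contains more than half of $G_1$.

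Suppose that $E$ contains more than half of each of $G_1,\dots,G_k$, and consider $k$ optimal centers for $u$. Each set $G_i\cap E$ with $i\le k$ contains a center, since otherwise each of its points would pay at least 1. So all centers lie in $E$. Points outside $E$ pay at least $m-1$, and therefore $E$ contains more than half of $G_{k+1}$.

By induction, $E$ meets both $G_1$ and $G_m$. This contradicts $u\ge d$. □

Taking $m=\lfloor1/\epsilon\rfloor$ shows that the loss in Theorem 11 must be $\Omega(1/\epsilon)$.
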